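# A Short Convergence Proof for the Gradient Method with Exterior Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Peypouquet's theorem on the diagonal gradient scheme, which minimizes one convex function over the minimizers of another in a Hilbert space. Both functions have Lipschitz-continuous gradients, and the step sizes and penalization parameters satisfy the original step size, growth and summability hypotheses. The iterates then converge weakly to a solution, and strongly if the objective is strongly convex. The proof rests on one application of the descent lemma, to the penalized function plus a squared distance. We also show that either of two hypotheses can be weakened if the others are kept.

**Keywords** Convex optimization · Hierarchical minimization · Exterior penalization · Descent lemma

## 1 Introduction

This note deals with the *diagonal gradient scheme* of Peypouquet [1], an explicit discretization of a system studied by Attouch and Czarnecki [2]. To minimize a smooth convex function $\Phi$ over the minimizers of a smooth convex function $\Psi$, the scheme takes one gradient step on each of the functions $\Phi+\beta_n\Psi$ in turn. Under three hypotheses, recalled below, the iterates converge weakly to a solution, and strongly if $\Phi$ is strongly convex [1, Theorem 2.1].

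Our purpose is to prove this theorem, in full, by a simpler argument. The proof in [1] estimates distances and values separately, and both estimates involve the increments $\|x^{n+1}-x^n\|^2$. It combines them to prove that the increments are summable, and returns to the first to prove that the distances to solutions converge. A second distance estimate then identifies the limit of the values, and a third handles strong convexity.

We observe that the step size hypothesis says exactly that $\lambda_n\le 2/L$, where $L$ is the natural Lipschitz constant for the gradient of the penalized function *plus a multiple of $\|\cdot-y\|^2$*. The descent lemma for this sum gives one inequality, free of increments and valid for every point $y$. We use it twice, with $y$ a solution and with $y$ the current iterate. Neither summability of the increments nor convergence of the distances is needed, and strong convergence requires no further estimate on the iteration.

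Later work treats forward–backward schemes [3, 4] and inertial schemes [5]. The closest analysis we know is that of Boţ, Chenchene, Csetnek and Hulett [6, Sect. 2]. It allows nonsmooth terms and gives rates, but requires polynomial parameters and, in our notation, a constant product $\lambda_n\beta_n$. Both [4] and [6] assume $\limsup_n L_\Psi\lambda_n\beta_n<2$, which the hypotheses of [1] do not imply.

Several of our ingredients are borrowed. The use of the Fenchel conjugate comes from [1, 2], as does the idea of combining almost decreasing values with $\sum\lambda_n=\infty$. An energy made of a value and a squared distance appears in [1], and we shift the index of the value as in [6]. Chen and Luo [7, Sect. 4.3] use the smoothness of the Lyapunov function itself for gradient descent on a fixed strongly convex function. Uniqueness of the cluster point follows Opial's argument [8], applied to the difference of two energies as in recent work on accelerated methods (see [9]). Our contribution is the reduction of the whole theorem to Lemma 2.2 and one summable sequence.

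Section 2 contains the theorem and its complete proof. Section 3, which that proof does not use, weakens the hypotheses in two ways.

## 2 The Scheme and Its Asymptotic Analysis

### 2.1 Setting, Hypotheses and Main Result

Let $H$ be a real Hilbert space. Let $\Phi,\Psi:H\to\mathbf R$ be convex and differentiable, with gradients that are Lipschitz-continuous with constants $L_\Phi$ and $L_\Psi$. Set
$$C:=\operatorname{argmin}(\Psi),\qquad \mathcal S:=\operatorname{argmin}\{\Phi(x):x\in C\},$$
and assume that $\mathcal S\neq\emptyset$ and $\min\Psi=0$. Given positive sequences $(\lambda_n)$ and $(\beta_n)$, write $\Omega_n:=\Phi+\beta_n\Psi$ and $L_n:=L_\Phi+\beta_nL_\Psi$. The scheme is
$$\text{(DGS)}\qquad x^1\in H,\qquad x^{n+1}=x^n-\lambda_n\nabla\Omega_n(x^n)\quad\text{for } n\ge1.$$

We denote by $\Psi^*$ the Fenchel conjugate of $\Psi$, by $\sigma_C$ the support function of $C$, and by $R(N_C)$ the union of the normal cones $N_C(c)$, $c\in C$. The hypotheses are those of [1]:

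**H₁:** For some $K,\delta>0$ and all $n\ge1$,
$$\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1}\qquad\text{and}\qquad \frac{L_n}{2}-\frac1{\lambda_n}\le-(K+\delta).$$

**H₂:** For every $p\in R(N_C)$,
$$\sum_{n\ge1}\varepsilon_n(p)<\infty,\qquad\text{where}\quad \varepsilon_n(p):=\lambda_n\beta_n\left[\Psi^*\left(\frac{2p}{\beta_n}\right)-\sigma_C\left(\frac{2p}{\beta_n}\right)\right].$$

**H₃:** $\liminf_{n\to\infty}\lambda_n\beta_n>0$ and $\sum_{n\ge1}\lambda_n=\infty$.

**Theorem 2.1** (Peypouquet [1]) *Under $\mathbf{H_1}$–$\mathbf{H_3}$, every sequence $(x^n)$ generated by* (DGS) *converges weakly to a point $x^*\in\mathcal S$. If $\Phi$ is strongly convex, then $\mathcal S=\{x^*\}$ and the convergence is strong.*

Apart from elementary facts on convexity and weak convergence, we use only the descent lemma [10, Proposition A.24]: if $f:H\to\mathbf R$ has an $L$-Lipschitz gradient, then
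$$f(v)\le f(u)+\langle\nabla f(u),v-u\rangle+\frac L2\|v-u\|^2\qquad\text{for all }u,v\in H.$$

### 2.2 Convergence

Assume $\mathbf{H_1}$–$\mathbf{H_3}$ and put $M:=K+\delta$. After adding a constant to $\Phi$, we may suppose that $\Phi=0$ on $\mathcal S$. Then every $\Omega_n$ vanishes on $\mathcal S$, and convexity gives
$$\Phi(x)\ge\langle\nabla\Phi(z),x-z\rangle\qquad\text{for all } z\in\mathcal S,\ x\in H. \tag{1}$$

**Lemma 2.1** *There is a summable sequence $(\varepsilon_n)$ of nonnegative numbers such that*
$$r_n:=2\lambda_n\Omega_n(x^n)+\varepsilon_n\ \ge\ \lambda_n\beta_n\Psi(x^n)\ \ge\ 0\qquad\text{for all } n\ge1. \tag{2}$$

*Proof* If $p\in N_C(z)$, then $\sigma_C(p)=\langle p,z\rangle$, so the definition of $\Psi^*$ gives
$$\varepsilon_n(p)=\lambda_n\sup_{x\in H}\big\{2\langle p,x-z\rangle-\beta_n\Psi(x)\big\}\ge0. \tag{3}$$
Choose $z\in\mathcal S$ and $p=-\nabla\Phi(z)$, which lies in $N_C(z)$ by optimality, and set $\varepsilon_n:=\varepsilon_n(p)$. This sequence is summable by $\mathbf{H_2}$. Taking $x=x^n$ in (3) and using (1), we get $\varepsilon_n\ge-\lambda_n[2\Phi(x^n)+\beta_n\Psi(x^n)]$, which is (2). □

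**Lemma 2.2** *For all $n\ge1$ and $y\in H$,*
$$\Omega_n(x^{n+1})+M\|x^{n+1}-y\|^2\le\Omega_n(x^n)+M\|x^n-y\|^2-2M\lambda_n\big[\Omega_n(x^n)-\Omega_n(y)\big]. \tag{4}$$

*Proof* The gradient of $f:=\Omega_n+M\|\cdot-y\|^2$ is Lipschitz-continuous with constant $L_n+2M$, which is at most $2/\lambda_n$ by $\mathbf{H_1}$. With $g:=\nabla\Omega_n(x^n)$, the descent lemma gives
$$f(x^{n+1})\le f(x^n)-\lambda_n\langle g+2M(x^n-y),g\rangle+\lambda_n\|g\|^2=f(x^n)-2M\lambda_n\langle g,x^n-y\rangle.$$
Finally, $\langle g,x^n-y\rangle\ge\Omega_n(x^n)-\Omega_n(y)$ by convexity. □

*Proof of Theorem 2.1* For $n\ge2$, let $e_n:=\Omega_{n-1}(x^n)$, so that $e_n\ge\Phi(x^n)$. By $\mathbf{H_1}$ and (2),
$$\Omega_n(x^n)=e_n+(\beta_n-\beta_{n-1})\Psi(x^n)\le e_n+Kr_n. \tag{5}$$

*Step 1: take $y=z\in\mathcal S$ in* (4). Write $E_n(z):=e_n+M\|x^n-z\|^2$. Since $\Omega_n(z)=0$ and $2\lambda_n\Omega_n(x^n)=r_n-\varepsilon_n$, inequalities (4) and (5) give
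$$E_{n+1}(z)\le E_n(z)-\delta r_n+M\varepsilon_n.$$
Thus $E_n(z)+\delta\sum_{2\le k<n}r_k+M\sum_{k\ge n}\varepsilon_k$ is nonincreasing in $n$. By (1), we also have
$$E_n(z)\ge M\|x^n-z\|^2-\|\nabla\Phi(z)\|\,\|x^n-z\|.$$
Hence $(x^n)$ is bounded, $\sum r_n<\infty$, and $E_n(z)$ has a finite limit.

*Step 2: take $y=x^n$ in* (4). This gives $e_{n+1}\le\Omega_n(x^n)$. Together with (5), it yields
$$e_n\le\Omega_m(x^m)+K\sum_{k>m}r_k\qquad\text{whenever } n>m.$$
Now $2\lambda_m\Omega_m(x^m)\le r_m$, with $\sum r_m<\infty$ and $\sum\lambda_m=\infty$. Therefore $\liminf_m\Omega_m(x^m)\le0$, and so
$$\limsup_{n\to\infty}\Phi(x^n)\le\limsup_{n\to\infty}e_n\le0. \tag{6}$$
Moreover, $\Psi(x^n)\le r_n/(\lambda_n\beta_n)\to0$ by (2) and $\mathbf{H_3}$. Since $\Phi$ and $\Psi$ are weakly lower-semicontinuous, every weak cluster point of $(x^n)$ lies in $\mathcal S$.

*Step 3: conclusion.* Let $z,z'$ be weak cluster points. By Steps 1 and 2, the sequence
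$$E_n(z)-E_n(z')=M\big(\|z\|^2-\|z'\|^2\big)-2M\langle x^n,z-z'\rangle$$
converges. Passing to the limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. The bounded sequence $(x^n)$ therefore converges weakly to some $x^*\in\mathcal S$.

If $\Phi$ is strongly convex with parameter $\alpha>0$, it has only one minimizer on $C$, and
$$\frac\alpha2\|x^n-x^*\|^2\le\Phi(x^n)-\langle\nabla\Phi(x^*),x^n-x^*\rangle.$$
The right-hand side has nonpositive upper limit, by (6) and weak convergence. Hence $x^n\to x^*$ strongly. □

## 3 The Hypotheses Revisited

The proof shows where each hypothesis enters, and this leads to two separate improvements. We keep the notation and normalization of Sect. 2.2.

### 3.1 The Constants in H₁

**Proposition 3.1** *Theorem 2.1 remains true if the requirement $\delta>0$ in $\mathbf{H_1}$ is replaced by $\delta>-K/2$, all other hypotheses being unchanged.*

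*Proof* Now $M>K/2$, so we can choose $\theta$ with $K/M<\theta<2$. In the proof of Lemma 2.1, set $\varepsilon_n:=(2-\theta)\,\varepsilon_n\big(p/(2-\theta)\big)$. This sequence is summable because $N_C(z)$ is a cone. By (3) and (1),
$$\varepsilon_n\ge-\lambda_n\big[2\Phi(x^n)+(2-\theta)\beta_n\Psi(x^n)\big],$$
that is, $r_n\ge\theta\lambda_n\beta_n\Psi(x^n)$. Lemma 2.2 is unaffected, and (5) holds with $K/\theta$ in place of $K$. Steps 1–3 then apply with $M-K/\theta>0$ in place of $\delta$, and with the bound $\Psi(x^n)\le r_n/(\theta\lambda_n\beta_n)$. □

### 3.2 The First Condition in H₃

**Proposition 3.2** *Theorem 2.1 remains true if $\mathbf{H_3}$ is replaced by $\sum_{n\ge1}\lambda_n=\infty$ alone, with $\mathbf{H_1}$ (for $\delta>0$) and $\mathbf{H_2}$ unchanged.*

*Proof* The omitted condition was used only after (6), to show that $\Psi(x^n)\to0$. This is trivial if $C=H$, so suppose $C\ne H$. Then $L_\Psi>0$. By (1), (6) and the boundedness of $(x^n)$, the sequence $\beta_{n-1}\Psi(x^n)=e_n-\Phi(x^n)$ is bounded. It therefore suffices to prove that $u_n:=1/\beta_n\to0$.

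Projecting a point outside $C$ onto $C$ gives $c\in C$ and $q\in N_C(c)$ with $q\neq0$. The descent lemma gives $\Psi\le\frac{L_\Psi}{2}\|\cdot-c\|^2$, so (3) implies $\varepsilon_n(q)\ge2\|q\|^2\lambda_nu_n/L_\Psi$. Hence $\sum\lambda_nu_n<\infty$, and $\liminf_n u_n=0$.

By $\mathbf{H_1}$, we have $\lambda_n\le1/M$ and $\beta_{n-1}\ge(1-K\lambda_n)\beta_n\ge(\delta/M)\beta_n$. Consequently,
$$u_{n-1}-u_n\le K\lambda_nu_{n-1}\le\frac{KM}{\delta}\lambda_nu_n.$$
Summing from $m+1$ to $n$, and letting $n\to\infty$ along a subsequence on which $u_n\to0$, we obtain $u_m\le\frac{KM}{\delta}\sum_{k>m}\lambda_ku_k$. The right-hand side tends to $0$. □

## 4 Concluding Remarks

Under $\mathbf{H_1}$–$\mathbf{H_3}$, the convergence of the diagonal gradient scheme follows from inequality (4), evaluated at a solution and at the current iterate. The single summable sequence $(r_n)$ controls the constraint violation, the penalized values and the effect of changing $\beta_n$. By (1) and (6), the proof also gives $\Phi(x^n)\to\min_C\Phi$, a conclusion known for the related schemes in [4–6].
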